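# Stochastic Primal Dual Coordinate Method with Unknown and Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider accelerated primal-dual methods for regularized empirical risk minimization when the mini-batches may depend on the whole past and their probabilities are hidden from the optimizer. We introduce *self-weighting SPDC* (swSPDC), which replaces importance weights by weights computed from the mini-batch itself. If each of the $a$ draws in a mini-batch picks instance $i$ with conditional probability at least $p_i$, then swSPDC gains a constant factor in accuracy every

$$O\Big(1+\sqrt{L/\lambda}+\max_{i}\frac{1+\sqrt{\kappa_i}}{ap_i}\Big)$$

iterations. Here $\kappa_i$ is the condition number of instance $i$ and $L/\lambda$ is that of the whole problem. The bound holds for all $a$ and $p$, and it matches a lower bound for span-based methods that already applies to a fixed, known distribution. It extends the rate stated by Shibagaki and Takeuchi (2017), which requires a fixed, known $p$ with $ap_i\le 1/\sqrt n$. We also show that their algorithm can diverge when $p$ varies or when $a>1$.

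## 1 Introduction

We study the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=F(w)+\lambda g(w)\Big\},\qquad F(w):=\frac1n\sum_{i\in[n]}f_i(x_i^\top w), \tag{1}$$

and its dual

$$\max_\alpha\Big\{D(\alpha):=-\frac1n\sum_{i\in[n]}f_i^*(-\alpha_i)-\lambda g^*\Big(\frac1{\lambda n}\sum_{i\in[n]}x_i\alpha_i\Big)\Big\}. \tag{2}$$

Each loss $f_i$ is convex and $1/\gamma$-smooth, the penalty $g$ is proper, closed and 1-strongly convex, $\lambda>0$, and $x_i\ne0$. The solution of (1) is $w^*$. In linear prediction $x_i$ is a vector. Our formulas also cover a matrix $x_i$, with $\|x_i\|$ its spectral norm and $\alpha_i$ a vector, so they apply to all smooth convex finite sums.

Put
$$\kappa_i:=\frac{\|x_i\|^2}{n\lambda\gamma},$$
and let $L$ be a Lipschitz constant of $\nabla F$ with $\max_i\kappa_i\le L/\lambda\le\sum_i\kappa_i$. The value $L=\|\sum_ix_ix_i^\top\|/(n\gamma)$ always qualifies.

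The stochastic primal dual coordinate method (SPDC) of Zhang and Xiao (2015) solves (1) at an accelerated rate. Shibagaki and Takeuchi (2017, Theorem 5) consider mini-batches of $a$ draws from a fixed distribution $p$. They state that the number of iterations is, up to the logarithm of the accuracy,

$$\max_{i\in[n]}\frac{1+\sqrt{\kappa_i}}{ap_i},\qquad\text{provided that } a\le\sqrt n \text{ and } ap_i\le1/\sqrt n \text{ for all } i. \tag{3}$$

Their aim is to let $p$ follow the optimality violations during the run. However, their potential function depends on $p$, so (3) does not cover a changing distribution. Their updates also divide by $p_i$, which is impossible when the instances arrive from a source whose law is unknown. Table 1 places this problem among earlier results.

Table 1: Sampling models covered by selected methods.

| | Fixed, known | Adaptive, known | Adaptive, unknown |
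|---|---|---|---|
| Non-accelerated | Quartz (Qu et al., 2015) | AdaSDCA (Csiba et al., 2015) | Serial SDCA (see §2.2) |
| Accelerated | SPDC; SPDHG (Chambolle et al., 2018) | Adaptive L-Katyusha (Zhao et al., 2022) | This paper |

**Our contributions** Our main result is an accelerated method for adaptive sampling with unknown probabilities (§3). Its guarantee needs only lower bounds on the conditional probabilities. It attains the order of (3) wherever (3) is stated, and it removes the restrictions on $a$ and $p$ at the price of the unavoidable term $\sqrt{L/\lambda}$. In particular, the linear speed-up in the mini-batch size survives adversarial bias in the sampling. Even for a fixed, known sampling, the bound can be polynomially smaller than those of both SPDHG and mini-batch Katyusha.

A new algorithm is needed for this. We show that the algorithm behind (3) can diverge when $p$ alternates between two admissible distributions. It can also diverge under uniform sampling with $a=6$, so the mini-batch claim in (3) fails for that algorithm.

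In §4 we apply the result to sampling by optimality violations, to instances with unknown availability, and to dependent streams. In §5 we show how to compute the weights. The paper is theoretical and reports no experiments. Proofs are collected in Appendix A, and the counterexamples are in Appendix B.

## 2 Related Works

We first fix the sampling model.

**Definition 1** (Sampling process). *A sampling process is any sequence of random sets $K_0,K_1,\ldots\subseteq[n]$. The $\sigma$-field $\mathcal F_t$ contains everything that happens before $K_t$ is drawn, including the current iterates. We write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.*

**Definition 2** (Proper process). *Let $q\in(0,1]^n$ and $v_i\ge\|x_i\|^2$. A process is $(q,v)$-proper if, for every $t$, there is a random vector $\omega\in[0,1]^n$ that vanishes outside $K_t$ and satisfies*

$$\mathbb E_t\,\omega_i=q_i,\qquad \mathbb E_t\Big\|\sum_i(\omega_i-q_i)x_ih_i\Big\|^2\le\sum_iq_iv_i\|h_i\|^2\quad\text{for all }h. \tag{4}$$

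*The vector $\omega$ may use auxiliary randomness. When $v_i=\|x_i\|^2$ we say $q$-proper.*

The weights $\omega$ only have to exist; the optimizer need not know them. A process stays proper if an adversary adds arbitrary indices to $K_t$ after seeing it.

### 2.1 Data-driven sampling

With one instance per iteration, sampling by the norms $\|x_i\|$ gives the factor $n+\sum_i\sqrt{\kappa_i}$ (Zhang and Xiao, 2015; Allen-Zhu et al., 2016). Katyusha and related methods have a linear mini-batch speed-up (Allen-Zhu, 2017; Murata and Suzuki, 2017; Qian et al., 2019). Their bounds contain the larger quantity $(n\sum_i\kappa_i)^{1/2}$, and they need importance weights and periodic full gradients.

### 2.2 Arbitrary sampling

Quartz and SPDHG allow any fixed, known law of $K_t$. Their analyses use the expected separable overapproximation (ESO)

$$\mathbb E\Big\|\sum_{i\in K_t}x_ih_i\Big\|^2\le\sum_iq_iv_i\|h_i\|^2,\qquad q_i=\Pr(i\in K_t). \tag{5}$$

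Condition (4) is weaker, because it bounds only a variance.

Csiba et al. (2015), Perekrestenko et al. (2017) and Zhao et al. (2022) study distributions that the optimizer itself adapts. Even (2023) gives a non-accelerated variance-reduced method for Markov sampling.

Serial SDCA (Shalev-Shwartz and Zhang, 2013) tolerates unknown probabilities because no update decreases $D$. It can be placed inside an accelerated outer loop (Shalev-Shwartz and Zhang, 2016). That analysis has extra logarithms and gives neither the sum $\sum_i\sqrt{\kappa_i}$ nor a mini-batch speed-up. Lu et al. (2018) describe the obstacle for direct acceleration: the effect of a coordinate update on the usual potential depends on the unknown solution.

Several of our ingredients are borrowed. The primal recursion is that of Auslender and Teboulle (2006), with noise treated as in Lan (2012). The table of past gradients follows SAGA (Defazio et al., 2014) and Lan and Zhou (2018). Positive parts of linear models appear in Asi and Duchi (2019). Choosing weights that certify progress in each iteration is close in spirit to the work of Kelner et al. (2023) on semi-random sparse recovery.

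## 3 SPDC with unknown and adaptive sampling

We measure the optimality violation of instance $i$ by the Fenchel gap

$$e_i(\beta,w):=f_i(x_i^\top w)+f_i^*(-\beta)+\langle x_i\beta,w\rangle .$$

It is $\gamma$-strongly convex in $\beta$ and attains its minimum value $0$ at $\beta=-\nabla f_i(x_i^\top w)$. Hence

$$e_i(\beta,w)\ge\frac\gamma2\|\beta+\nabla f_i(x_i^\top w)\|^2. \tag{6}$$

---

**Algorithm 1:** swSPDC

**Initialize:** Choose $\theta\in(0,1)$ and $\alpha^0$ with $f_i^*(-\alpha_i^0)<\infty$ for all $i$. Set
$$c_i=\min\Big\{\frac12,\ \frac29\sqrt{\frac{n\lambda\gamma}{v_i}}\Big\},\qquad w^0=\bar w^0=\nabla g^*\Big(\frac1{\lambda n}\sum_ix_i\alpha_i^0\Big).$$

**For** $t=0,1,\ldots$ **do**

1. Set $z=(1-\theta)\bar w^t+\theta w^t$ and receive $K_t$.
2. For $i\in K_t$, in parallel, compute $\delta_i=-\nabla f_i(x_i^\top z)-\alpha_i^t$, the number $b_i=\frac\gamma8\|\delta_i\|^2$, and the affine functions
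$$\Lambda_i(w)=e_i(\alpha_i^t,z)-\langle x_i\delta_i,w-z\rangle,\qquad G_i(w)=c_i\Lambda_i(w)+\Lambda_i\big((1-\theta)\bar w^t+\theta w\big).$$
3. For $\eta\in[0,1]^{K_t}$ let
$$w(\eta)=\operatorname*{argmin}_w\Big\{\lambda g(w)-\frac1n\Big\langle\sum_{i\in[n]}x_i\alpha_i^t+\sum_{i\in K_t}\frac{c_i\eta_i}{\theta}x_i\delta_i,\ w\Big\rangle+\frac{(1-\theta)\lambda}{2\theta}\|w-w^t\|^2\Big\}.$$
Choose any $\eta$ such that
$$\sum_{i\in K_t}\eta_iG_i(w(\eta))\ \ge\ \sum_{i\in K_t}\big[G_i(w(\eta))-b_i\big]_+ . \tag{7}$$
4. Set $w^{t+1}=w(\eta)$ and $\bar w^{t+1}=(1-\theta)\bar w^t+\theta w^{t+1}$. Set $\alpha_i^{t+1}=\alpha_i^t+\eta_i\delta_i$ for $i\in K_t$, and leave the other dual variables unchanged.

---

The sum $\sum_ix_i\alpha_i^t$ is maintained incrementally, so an iteration touches only the sampled instances and queries each of their losses at one point. Weights satisfying (7) exist under the hypotheses of Theorem 4; see §5. In the analysis, $\delta_i,b_i,\Lambda_i,G_i$ are defined by the same formulas for all $i\in[n]$.

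**Lemma 3.** *Define*

$$\Delta_t:=P(\bar w^t)-P(w^*)+\frac\lambda2\|w^t-w^*\|^2+\frac1n\sum_{i\in[n]}\Big(e_i(\alpha_i^t,\bar w^t)+c_i\,e_i(\alpha_i^t,w^*)\Big).$$

*Then $\Delta_0\le2(P(w^0)-D(\alpha^0))$. Moreover, for every set $K_t$ and every $\eta\in[0,1]^{K_t}$,*

$$\Delta_{t+1}\le(1-\theta)\Delta_t+\frac{2\theta}n\sum_{i\in[n]}\Lambda_i(w^{t+1})-\frac1n\sum_{i\in K_t}\eta_iG_i(w^{t+1})-\Big(\frac{(1-\theta)\lambda}2-L\theta^2\Big)\|w^{t+1}-w^t\|^2 .$$

The potential contains no sampling probabilities, and the gain $G_i$ from updating instance $i$ does not involve $w^*$. By (7), the chosen weights gain at least as much as the unknown importance weights would, up to the tolerances $b_i$. This leads to the general result.

**Theorem 4.** *Suppose that the sampling process is $(q,v)$-proper and that*

$$\frac1\theta\ \ge\ \max\Big\{\max_i\frac4{q_i},\ \ \max_i\frac9{q_i}\sqrt{\frac{v_i}{n\lambda\gamma}},\ \ 4\sqrt{\frac L\lambda}\Big\}. \tag{8}$$

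*Then Algorithm 1 satisfies $\mathbb E_t\Delta_{t+1}\le(1-\theta)\Delta_t$. Consequently,*

$$\mathbb E\Big[P(\bar w^T)-P(w^*)+\frac\lambda2\|w^T-w^*\|^2\Big]\le\varepsilon\qquad\text{for all }T\ge\frac1\theta\log\frac{\Delta_0}\varepsilon. \tag{9}$$

*With probability at least $1-\zeta$, we also have $\Delta_t\le(1-\theta)^t\Delta_0/\zeta$ for all $t$ simultaneously.*

*If the weights $\omega$ are known, the same conclusions hold with the explicit choice $\eta_i=2\theta\omega_i/(c_iq_i)$ in place of (7).*

Our main theorem applies this to sampling with replacement.

**Theorem 5.** *Let $a\ge1$ and $p_i>0$. Suppose that each $K_t$ contains random indices $j_1,\ldots,j_a$ with*

$$\Pr(j_k=i\mid\mathcal F_t,j_1,\ldots,j_{k-1})\ge p_i\qquad\text{for all }i\in[n],\ k\in[a].$$

*Then the process is $q$-proper with $q_i=1-(1-p_i)^a$. The conclusions of Theorem 4 hold with $v_i=\|x_i\|^2$ and*

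$$\frac1\theta=9\Big(1+\sqrt{\frac L\lambda}+\max_{i\in[n]}\frac{1+\sqrt{\kappa_i}}{ap_i}\Big). \tag{10}$$

Here $c_i$ depends only on the data. The sampling enters the algorithm through the single number $\theta$, and any smaller $\theta$ is also valid.

**Remark 6.** *If $ap_i\le1/\sqrt n$ for all $i$, then $1+\sqrt{L/\lambda}\le\sqrt n\,(1+\max_i\sqrt{\kappa_i})$, which is at most the factor in (3). So (10) is at most 18 times (3). For fixed, known $p$, we may take $\omega$ to be the indicator of $K_t$ and use the explicit weights. An iteration then costs one parallel pass over the mini-batch and one proximal step for $g$, as in SPDC.*

The algorithm of Shibagaki and Takeuchi has neither the adaptivity nor the mini-batch guarantee of Theorem 5.

**Proposition 7.** *Consider Algorithm 1 of Shibagaki and Takeuchi (2017), in the form analyzed in their Appendix A.1, with the step sizes of their Theorem 5. In each of the following cases there is a quadratic problem on which $\mathbb E\|w^t-w^*\|^2$ is unbounded.*

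*(i) $a=1$, and $p$ alternates periodically between two distributions that both satisfy the conditions in (3).*

*(ii) $a=6$, $p$ is fixed and uniform, and the conditions in (3) hold.*

Next, Nesterov's (2004) worst-case function shows that (10) has the right order. A *span method* evaluates, in each iteration, one gradient of each sampled term $w\mapsto f_i(x_i^\top w)$. Its query points and its output lie in the span of the gradients from earlier iterations. Algorithm 1 is such a method when $g=\frac12\|\cdot\|^2$ and $\alpha^0=0$.

**Proposition 8.** *Fix $a$, a distribution $p$, and numbers with $\max_i\kappa_i\le L/\lambda\le\sum_i\kappa_i$. Let the mini-batches consist of $a$ independent draws from $p$, and put $M=\max\{\sqrt{L/\lambda},\ \max_i\sqrt{\kappa_i}/(ap_i)\}$. There is a problem on $\ell_2$ with these constants, and with operator-valued $x_i$, on which every span method has*
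$$\mathbb E\|w^T-w^*\|^2\ge e^{-4T/M}\|w^*\|^2 .$$

When all $\kappa_i\ge1$, this matches (10) up to an absolute constant for every $a$ and $p$. In this class, adaptivity and ignorance of the sampling therefore cost only a constant factor. We do not claim a lower bound for scalar predictions.

Table 2: Order of the iteration bound, without $\log(1/\varepsilon)$, for mini-batch size $a\le n$ and the best choice of probabilities. The last row uses $p_i$ of order $(1+\sqrt{\kappa_i})/\sum_j(1+\sqrt{\kappa_j})$.

| Method | Sampling | Iterations |
|---|---|---|
| SPDHG | fixed, known | at least $\frac na+\frac1{\sqrt a}\sum_i\sqrt{\kappa_i}$ on collinear data |
| Katyusha, L-Katyusha | fixed, known, plus full gradients | $\frac na+\frac1a\sqrt{n\sum_i\kappa_i}+\sqrt{L/\lambda}$ |
| swSPDC | adaptive, unknown | $\frac na+\frac1a\sum_i\sqrt{\kappa_i}+\sqrt{L/\lambda}$ |

**Comparison with SPDHG** With tuned step sizes, the bound of Chambolle et al. (2018) under (5) has order $\max_i1/q_i+B$, where $B:=\max_iq_i^{-1}\sqrt{v_i/(n\lambda\gamma)}$.

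**Remark 9.** *A fixed sampling that satisfies (5) is $(q,v)$-proper, with $\omega$ the indicator of $K_t$. By Jensen's inequality, $\|\sum_iq_ix_ih_i\|^2\le\sum_iq_iv_i\|h_i\|^2$. This gives $\|\sum_ix_ix_i^\top\|\le\max_iv_i/q_i$, so we may take $\sqrt{L/\lambda}\le B$. Theorem 4 is therefore never worse in order.*

*If all $x_i$ point in one direction, the same inequality with $h_i=\sqrt{\kappa_i}/q_i^2$ gives $B^2\ge\sum_i\kappa_i/q_i\ge(\sum_i\sqrt{\kappa_i})^2/a$ whenever $\sum_iq_i\le a$. This is the first row of Table 2.*

**Comparison with Katyusha** By the Cauchy–Schwarz inequality, the last row of Table 2 never exceeds the second.

**Remark 10.** *Take collinear data with $\kappa_i=n$ for $\sqrt n$ instances and $\kappa_i=1$ for the others, and let $a=n^{1/4}$. The three rows of Table 2 have orders $n^{7/8}$, $n$ and $n^{3/4}$.*

## 4 Examples of Sampling Processes

### 4.1 Sampling based on optimality violations

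Let $\bar p_i\propto1+\sqrt{\kappa_i}$. Suppose that each draw comes from $\bar p$ with probability $1/2$, and otherwise from an arbitrary rule. The rule may use current or stale violations, and its probabilities need not be computable. Theorem 5 applies with $p=\bar p/2$ and gives the last row of Table 2.

Instances without a violation may receive probability zero.

**Proposition 11.** *Theorem 4 remains valid if the requirements of Definition 2 are imposed only on the indices in $A_t:=\{i:\alpha_i^t\ne-\nabla f_i(x_i^\top z)\}$.*

### 4.2 Instances with unknown availability

Suppose that the instances are held by devices that respond with unknown and changing probabilities.

**Proposition 12.** *If, given $\mathcal F_t$, the events $\{i\in K_t\}$ are pairwise independent with probabilities $\pi_i^t\ge q_i$, then the process is $q$-proper.*

The number of communication rounds then has order $\big(\sqrt{L/\lambda}+\max_i(1+\sqrt{\kappa_i})/q_i\big)\log(\Delta_0/\varepsilon)$.

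### 4.3 Dependent streams

In a dependent stream, most instances may have conditional probability zero at every step. It suffices that every set of instances is reached soon enough on average.

**Proposition 13.** *Let $j_1,j_2,\ldots$ be a random sequence in $[n]$, independent of the optimizer's own randomness. Suppose that, after any history, the expected number of further steps until it visits a nonempty set $S$ is at most $M/\sum_{i\in S}(1+\sqrt{\kappa_i})$.*

*Let $K_t$ consist of the next $N_t$ elements, where the $N_t\in\{1,\ldots,\lceil2M\rceil\}$ are independent and $\Pr(N_t\ge s)=1/s$ on this range. Then (9) holds with $1/\theta=9M$, and an iteration reads at most $1+\log\lceil2M\rceil$ elements on average.*

No stationarity, mixing or Markov property is assumed. For an i.i.d. stream with law $p$, the hypothesis holds with $M=\max_i(1+\sqrt{\kappa_i})/p_i$, which is (3) for $a=1$. We do not know whether the logarithm is necessary for general streams.

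## 5 Efficient computation of the weights

An index with $\delta_i=0$ has $\Lambda_i=G_i=0$ and can be ignored. Let $m$ be the number of remaining indices in $K_t$. Write $H_i(\eta):=G_i(w(\eta))$, and let $\mathcal T(\eta)_i$ be the projection of $H_i(\eta)/(2b_i)$ onto $[0,1]$.

---

**Algorithm 2:** Weight selection

Set $\eta=\mathcal T(0)$. **Repeat:**

1. If $\mathcal T(\eta)$ satisfies (7), return it.
2. Otherwise, $m$ times in succession, pick one of the $m$ indices uniformly and set $\eta_i\leftarrow\frac12\big(\eta_i+\mathcal T(\eta)_i\big)$.

---

**Proposition 14.** *Assume (8). If $m=1$, then (7) holds with $\eta=0$ when $H(0)\le b$, and with $\eta=1$ otherwise. In general, Algorithm 2 stops after an expected $O(m\log 2m)$ proximal steps for $g$ and $O(md\log 2m)$ further operations.*

Algorithm 2 evaluates no loss function and needs no further communication with the instances. Its sequential work is the computational price of not knowing the probabilities.

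## A Proofs

Within one iteration we write $w,\bar w,\alpha$ for the current iterates, $w^+,\bar w^+,\alpha^+$ for the next ones, and $u:=w^+-w$. Note that $\bar w^+-z=\theta u$. Also

$$\Lambda_i(\cdot)=e_i(\alpha_i,\cdot)-e_i(\alpha_i+\delta_i,\cdot), \tag{11}$$

because both sides are affine and have the same gradient and the same value at $z$.

### A.1 Proof of Lemma 3

Put $\ell:=F-\frac1n\sum_ie_i(\alpha_i,\cdot)$ and $\Lambda:=\frac1n\sum_{i\in[n]}\Lambda_i$. The function $\ell$ is affine with gradient $-\frac1n\sum_ix_i\alpha_i$, and $\ell+\Lambda$ is the tangent of $F$ at $z$. Smoothness and convexity of $F$ give

$$F(\bar w^+)\le(\ell+\Lambda)(\bar w^+)+\frac{L\theta^2}2\|u\|^2\le(1-\theta)F(\bar w)+\theta(\ell+\Lambda)(w^+)+\frac{L\theta^2}2\|u\|^2. \tag{12}$$

Let $Q:=\lambda g+2F-\ell=P+\frac1n\sum_ie_i(\alpha_i,\cdot)$. By (12) and convexity of $g$,

$$Q(\bar w^+)\le(1-\theta)Q(\bar w)+\theta(\lambda g+\ell)(w^+)+2\theta\Lambda(w^+)+L\theta^2\|u\|^2. \tag{13}$$

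The point $w^+$ minimizes the $\lambda$-strongly convex function

$$\psi_\eta:=\theta(\lambda g+\ell)+\frac1n\sum_{i\in K_t}\eta_ic_i\Lambda_i+\frac{(1-\theta)\lambda}2\|\cdot-w\|^2 .$$

Thus $\psi_\eta(w^+)+\frac\lambda2\|w^+-w^*\|^2\le\psi_\eta(w^*)$. Put $E:=\frac1n\sum_ic_ie_i(\alpha_i,w^*)$. Since $c_i\le1$ and $e_i\ge0$, we have $(\lambda g+\ell)(w^*)\le P(w^*)-E$. Therefore

$$\begin{aligned}&\theta(\lambda g+\ell)(w^+)+\frac\lambda2\|w^+-w^*\|^2-\frac1n\sum_{i\in K_t}\eta_ic_i\Lambda_i(w^*)\\&\qquad\le\theta P(w^*)-\theta E+\frac{(1-\theta)\lambda}2\big(\|w-w^*\|^2-\|u\|^2\big)-\frac1n\sum_{i\in K_t}\eta_ic_i\Lambda_i(w^+).\end{aligned} \tag{14}$$

For $i\in K_t$, convexity of $e_i$ in its first argument and (11) give $e_i(\alpha_i^+,\cdot)\le e_i(\alpha_i,\cdot)-\eta_i\Lambda_i$. Hence

$$\Delta_{t+1}\le Q(\bar w^+)-P(w^*)+\frac\lambda2\|w^+-w^*\|^2+E-\frac1n\sum_{i\in K_t}\eta_i\big(\Lambda_i(\bar w^+)+c_i\Lambda_i(w^*)\big).$$

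Insert (13) and then (14). The claimed inequality follows, because
$$\Delta_t=Q(\bar w)-P(w^*)+\frac\lambda2\|w-w^*\|^2+E,\qquad G_i(w^+)=c_i\Lambda_i(w^+)+\Lambda_i(\bar w^+).$$

At $t=0$, the point $w^0$ minimizes $\lambda g+\ell$, and the minimum value is $D(\alpha^0)$. So $\frac1n\sum_ie_i(\alpha_i^0,w^0)=P(w^0)-D(\alpha^0)$. Strong convexity gives $\frac\lambda2\|w^0-w^*\|^2+E\le P(w^*)-D(\alpha^0)$. Adding these to $P(w^0)-P(w^*)$ proves the bound on $\Delta_0$. ∎

### A.2 Proof of Theorem 4

Condition (8) says that $2\theta\le q_ic_i$ for all $i$ and $L\theta^2\le\lambda/16$. Multiplying $\omega_i$ and $q_i$ by a common factor in $(0,1]$ preserves (4). We may therefore assume that $q_ic_i=2\theta$. After this rescaling, the explicit weights are $\eta=\omega$.

Since $q_i\le1$, we have $\theta\le c_i/2\le1/4$. The definition of $c_i$ then gives

$$v_i(c_i+\theta)^2\|\delta_i\|^2\le\frac94v_ic_i^2\|\delta_i\|^2\le\frac{n\lambda\gamma}9\|\delta_i\|^2\le n\lambda b_i. \tag{15}$$

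*Step 1: comparison with the hidden weights.* The weights $\omega_i$ lie in $[0,1]$ and vanish outside $K_t$. So (7) implies

$$\sum_{i\in K_t}\eta_iG_i(w^+)\ge\sum_{i\in[n]}\omega_i\big(G_i(w^+)-b_i\big). \tag{16}$$

This also holds for $\eta=\omega$, and it is the only property of $\eta$ that we use.

The gradient of $G_i$ is $-(c_i+\theta)x_i\delta_i$. Put $\xi:=\sum_i(\omega_i-q_i)(c_i+\theta)x_i\delta_i$. Using $q_ic_i=2\theta$, we obtain

$$\sum_i\omega_iG_i(w^+)=2\theta\sum_i\Lambda_i(w^+)+\sum_iq_i\Lambda_i(\bar w^+)+\sum_i(\omega_i-q_i)G_i(w)-\langle\xi,u\rangle. \tag{17}$$

*Step 2: the second sum on the right of (17).* Let $R_i:=e_i(\alpha_i+\delta_i,\bar w^+)\ge0$. Apply (6) at $\alpha_i$ and at $\alpha_i+\delta_i$, and use $\|y\|^2+\|y'\|^2\ge\frac12\|y-y'\|^2$. This gives
$$e_i(\alpha_i,\bar w^+)+R_i\ge\frac\gamma4\|\delta_i\|^2=2b_i .$$
By (11), it follows that $\Lambda_i(\bar w^+)\ge2b_i-2R_i$. By (12), $\frac1n\sum_iR_i=(F-\ell-\Lambda)(\bar w^+)\le\frac{L\theta^2}2\|u\|^2$. Since $q_i\le1$,

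$$\frac1n\sum_iq_i\Lambda_i(\bar w^+)\ge\frac2n\sum_iq_ib_i-L\theta^2\|u\|^2. \tag{18}$$

*Step 3: a bound that does not depend on $\eta$.* Insert (16)–(18) in Lemma 3. The terms $\Lambda_i(w^+)$ cancel, and the coefficient of $-\|u\|^2$ becomes
$$\frac{(1-\theta)\lambda}2-2L\theta^2\ge\frac{3\lambda}8-\frac\lambda8=\frac\lambda4 .$$
Since $\frac1n\langle\xi,u\rangle-\frac\lambda4\|u\|^2\le\|\xi\|^2/(\lambda n^2)$, we get

$$\Delta_{t+1}\le(1-\theta)\Delta_t+\frac1n\sum_i(\omega_i-2q_i)b_i-\frac1n\sum_i(\omega_i-q_i)G_i(w)+\frac{\|\xi\|^2}{\lambda n^2}.$$

*Step 4: expectation.* The quantities $\delta_i$, $b_i$ and $G_i(w)$ are $\mathcal F_t$-measurable. The second term on the right therefore has conditional mean $-\frac1n\sum_iq_ib_i$, and the third has conditional mean $0$. By (4) and (15), $\mathbb E_t\|\xi\|^2\le n\lambda\sum_iq_ib_i$. Hence $\mathbb E_t\Delta_{t+1}\le(1-\theta)\Delta_t$.

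All terms of $\Delta_t$ are nonnegative, which gives (9). The high-probability statement is the maximal inequality for the nonnegative supermartingale $\Delta_t/(1-\theta)^t$. ∎

### A.3 Proof of Theorem 5

Condition on $\mathcal F_t$. If $j_k=i$ and this outcome had conditional probability $\pi\ge p_i$, keep the draw with probability $p_i/\pi$, using a fresh coin. Set $J_k=j_k$ if the draw is kept, and $J_k=0$ otherwise. Given all earlier draws and coins, $J_k=i$ with probability exactly $p_i$. So $J_1,\ldots,J_a$ are independent and identically distributed.

Let $\omega_i$ be the indicator that some $J_k$ equals $i$. Then $\omega$ vanishes outside $K_t$ and $\mathbb E_t\omega_i=q_i$. Put $Z:=\sum_i\omega_ix_ih_i$, and let $Z_k$ be the same sum computed without $J_k$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, states that
$$\mathbb E_t\|Z-\mathbb E_tZ\|^2\le\sum_k\mathbb E_t\|Z-Z_k\|^2 .$$
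The difference $Z-Z_k$ equals $x_ih_i$ if $J_k$ is the only occurrence of some $i\in[n]$, and is zero otherwise. Hence $\sum_k\|Z-Z_k\|^2\le\sum_i\omega_i\|x_i\|^2\|h_i\|^2$, and (4) follows with $v_i=\|x_i\|^2$.

Finally, $(1-p_i)^a\le1/(1+ap_i)$, so $1/q_i\le1+1/(ap_i)$. With $\kappa_i\le L/\lambda$, this gives

$$\frac{\max\{4,9\sqrt{\kappa_i}\}}{q_i}\le9\Big(1+\sqrt{\frac L\lambda}+\frac{1+\sqrt{\kappa_i}}{ap_i}\Big).$$

Thus (10) implies (8). ∎

### A.4 Proof of Proposition 8

The function $\phi(w):=\frac18\big(w_1^2-2w_1+\sum_{j\ge1}(w_j-w_{j+1})^2\big)$ is convex and 1-smooth on $\ell_2$. Take numbers $s_i\in[0,\kappa_i]$ with $0<s:=\sum_is_i\le L/\lambda$. Set
$$g=\tfrac12\|\cdot\|^2,\qquad x_i=\sqrt{n\lambda\gamma\kappa_i}\,I,\qquad f_i(x_i^\top w)=n\lambda s_i\phi(w).$$
Then $f_i$ is $1/\gamma$-smooth and $F$ is $L$-smooth. The optimality equations give $w_j^*=\rho^j$, where

$$\rho=\frac{\sqrt{1+s}-1}{\sqrt{1+s}+1}=e^{-2\operatorname{arsinh}(1/\sqrt s)}\ge e^{-2/\sqrt s}.$$

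If $w$ is supported on the first $j$ coordinates, then $\nabla\phi(w)$ is supported on the first $j+1$. Let $N$ count the iterations that sample some $i$ with $s_i>0$. Then $w^T$ is supported on the first $N$ coordinates, so $\|w^T-w^*\|^2\ge\rho^{2N}\|w^*\|^2$. By Jensen's inequality,
$$\mathbb E\|w^T-w^*\|^2\ge e^{-4\mathbb EN/\sqrt s}\|w^*\|^2 .$$

If $M=\sqrt{L/\lambda}$, choose $s=L/\lambda$ and use $N\le T$. If $M=\sqrt{\kappa_i}/(ap_i)$, choose $s=s_i=\kappa_i$ and use $\mathbb EN\le ap_iT$. ∎

### A.5 Proofs of Propositions 11 and 12

For Proposition 11, note that $A_t$ is $\mathcal F_t$-measurable. For $i\notin A_t$, all of $\delta_i,b_i,\Lambda_i,G_i$ vanish, so adding these indices to $K_t$ does not change the algorithm. Give them the deterministic weights $\omega_i=q_i$. The enlarged process satisfies (4). ∎

For Proposition 12, take $\omega_i=\mathbf 1\{i\in K_t\}\,q_i/\pi_i^t$. Given $\mathcal F_t$, these weights are uncorrelated, have mean $q_i$, and have variance at most $q_i^2/\pi_i^t\le q_i$. ∎

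### A.6 Proof of Proposition 13

Put $q_i:=(1+\sqrt{\kappa_i})/M$ and $q(S):=\sum_{i\in S}q_i$. The hypothesis for $S=[n]$ gives $q([n])\le1$.

Fix a nonempty set $S$ and put $h:=1/q(S)\le M$. For every integer $s\ge1$,
$$\Pr(N_t\ge s)\ge\frac2h-\frac s{h^2}.$$
For $s\le\lceil2M\rceil$ this is the tangent inequality for $1/s$ at $h$, and for larger $s$ the right side is negative. Given $\mathcal F_t$, the waiting time for $S$ has mean at most $h$ and is independent of $N_t$. Therefore
$$\Pr(K_t\cap S\ne\emptyset\mid\mathcal F_t)\ge\frac1h=q(S).$$

Let $\pi$ be the conditional law of $K_t$. By the supply-demand theorem (Gale, 1957), these inequalities for all $S$ imply that there are numbers $\varphi(K,i)\ge0$, zero for $i\notin K$, such that
$$\sum_i\varphi(K,i)\le\pi(K),\qquad\sum_K\varphi(K,i)=q_i .$$
Take the solution of least norm, which is measurable in $\pi$, and set $\omega_i=\varphi(K_t,i)/\pi(K_t)$. Then $\mathbb E_t\omega_i=q_i$ and $\sum_i\omega_i\le1$. By convexity, $\|\sum_i\omega_ix_ih_i\|^2\le\sum_i\omega_i\|x_ih_i\|^2$. So the process is $q$-proper.

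Since $\sqrt{L/\lambda}\le\sum_i\sqrt{\kappa_i}\le M$, the choice $1/\theta=9M$ satisfies (8). Finally, $\mathbb EN_t=\sum_{s\le\lceil2M\rceil}1/s\le1+\log\lceil2M\rceil$. ∎

### A.7 Proof of Proposition 14

Strong convexity of $\psi_\eta$ gives $\|w(\eta)-w(\eta')\|\le\frac1{n\lambda}\sum_jc_j\|x_j\delta_j\|\,|\eta_j-\eta_j'|$. Together with (15) and $v_i\ge\|x_i\|^2$, this yields

$$|H_i(\eta)-H_i(\eta')|\le\sqrt{b_i}\sum_j\sqrt{b_j}\,|\eta_j-\eta_j'|. \tag{19}$$

Let $m=1$. If $H(0)\le b$, both sides of (7) vanish at $\eta=0$. Otherwise $H(1)\ge H(0)-b>0$ by (19), and (7) holds at $\eta=1$.

For general $m$, put $\|\eta\|_b^2:=\sum_ib_i\eta_i^2$ and $r_i:=c_i/(c_i+\theta)\in[2/3,1]$. Define

$$\Gamma(\eta):=n\min_y\psi_\eta(y)+\sum_ir_i\big((1-\theta)\Lambda_i(\bar w)\eta_i-b_i\eta_i^2\big).$$

The first term is concave, with partial derivatives $c_i\Lambda_i(w(\eta))$. Hence $\partial_i\Gamma=r_i(H_i-2b_i\eta_i)$. The maximizer $\eta^*$ of $\Gamma$ on $[0,1]^m$ therefore satisfies $\mathcal T(\eta^*)=\eta^*$. By (19), $\mathcal T$ is $(m/2)$-Lipschitz in $\|\cdot\|_b$.

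Let $V:=\sum_iV_i$, where
$$V_i(\eta):=\max_{s\in[0,1]}\big\{(s-\eta_i)H_i(\eta)-b_i(s^2-\eta_i^2)\big\}\ge0 .$$
The maximum is attained at $s=\mathcal T(\eta)_i$. We use four facts.

(a) By strong concavity of $\Gamma$ and concavity of its first term,
$$\tfrac23\|\eta-\eta^*\|_b^2\le\Gamma(\eta^*)-\Gamma(\eta)\le V(\eta).$$

(b) Taking $s\in\{0,1\}$ gives $[H_i-b_i]_+\le V_i+\eta_iH_i-b_i\eta_i^2$. So $V(\eta)\le\|\eta\|_b^2$ implies (7).

(c) Let $\eta'=\mathcal T(\eta)$. The function $s\mapsto sH_i(\eta)-b_is^2$ is $2b_i$-strongly concave and is maximized on $[0,1]$ at $\eta_i'$. With (19) and the Lipschitz bound on $\mathcal T$, this gives
$$V(\eta')\le\sum_i\frac{(H_i(\eta')-H_i(\eta))^2}{4b_i}\le\frac{m^2}4\|\eta'-\eta\|_b^2\le m^4\|\eta-\eta^*\|_b^2 .$$

(d) Put $h=\mathcal T(\eta)_i-\eta_i$. By (19), the coordinate step of Algorithm 2 increases $\Gamma$ by at least
$$r_i\Big(\frac h2H_i(\eta)-b_i\eta_ih-\frac38b_ih^2\Big)\ge\frac{r_i}2V_i(\eta)\ge\frac13V_i(\eta).$$

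If $\eta^*=0$, then $\mathcal T(0)=0$ and $V(0)=0$, so the first test succeeds. Assume now that $\eta^*\ne0$.

Suppose that $\|\eta-\eta^*\|_b\le\|\eta^*\|_b/(2m^2)$. Then $\|\mathcal T(\eta)\|_b\ge\|\eta^*\|_b/2$ by the Lipschitz bound, and $V(\mathcal T(\eta))\le\|\eta^*\|_b^2/4$ by (c). By (b), the test succeeds.

By (a) and (c), the starting point $\mathcal T(0)$ has suboptimality at most $m^4\|\eta^*\|_b^2$. By (a) and (d), each coordinate step multiplies the expected suboptimality by at most $1-1/(3m)$, as in the analysis of SDCA. Markov's inequality and (a) now show that the test after $k$ repetitions fails with probability at most $6m^8e^{-k/3}$.

The expected number of repetitions is therefore $O(\log2m)$. Each repetition uses $O(m)$ proximal steps and $O(md)$ other operations. ∎

## B Divergence of SPDC

This appendix proves Proposition 7. Take $\|x_i\|=1$, $f_i(s)=s^2/(2\gamma)$, $g=\frac12\|\cdot\|^2$ and $\gamma=n\lambda$, so that $w^*=0$. With the step sizes in question, the algorithm of Shibagaki and Takeuchi reads

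$$\alpha_i^{t+1}=\alpha_i^t-\frac{x_i^\top\tilde w^t+\gamma\alpha_i^t}{2+\gamma}\quad(i\in K_t),$$

$$w^{t+1}=\frac1{1+\tau\lambda}\Big(w^t+\frac\tau n\sum_ix_i\Big(\alpha_i^t+\frac{\alpha_i^{t+1}-\alpha_i^t}{ap_i}\Big)\Big).$$

Here $\tau=\frac{an}2\min_ip_i$ and $\tilde w^t=w^t+\vartheta(w^t-w^{t-1})$, with $w^{-1}=w^0$ and $1-a\min_ip_i\le\vartheta\le1$. (Their displayed algorithm has $ap_in$ in place of $ap_i$. We use the form that their proof analyzes, which agrees with Zhang and Xiao, 2015.)

In both cases the sampling is independent of the iterates, so the expected iterates obey a linear recursion. It suffices to show that they are unbounded. We start from $\alpha^0=0$.

**(i)** Let $n=16$ and $d=2$, with $x_1=(1,0)$ and $x_i=(0,1)$ for $i\ge2$. For a small $\epsilon>0$, set $\gamma=\epsilon^2$ and $p_2=\epsilon^2$. Let $p_1=1/4$ for $\lceil2\pi/\epsilon\rceil$ iterations, then $p_1=1/16$ for $\lceil4\pi/\epsilon\rceil$ iterations, and repeat. The other fourteen indices share the remaining mass equally. All probabilities are at most $1/\sqrt n$.

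Let $W_t$ be the first coordinate of $\mathbb Ew^t$, and put $Y_t=\epsilon\,\mathbb E\alpha_1^t$ and $U_t=W_t-W_{t-1}$. With errors that are linear in $(W_t,Y_t,U_t)$,

$$W_{t+1}=W_t+\frac\epsilon2Y_t+O(\epsilon^2),\qquad Y_{t+1}=Y_t-\frac{\epsilon p_1}2(W_t+\vartheta U_t)+O(\epsilon^2),\qquad U_{t+1}=O(\epsilon).$$

This is Euler's scheme with step $\epsilon/2$ for $W'=Y$, $Y'=-p_1W$, up to an error that vanishes over $O(1/\epsilon)$ steps. In the limit, each phase lasts a quarter of an oscillation. The two phases map $(W,Y)$ as follows:
$$(1,0)\mapsto(0,-\tfrac12)\mapsto(-2,0),\qquad(0,1)\mapsto(2,0)\mapsto(0,-\tfrac12).$$

So the transition matrix of one period tends to $\operatorname{diag}(-2,-\frac12,0)$ as $\epsilon\to0$. For small $\epsilon$ it has a simple eigenvalue near $-2$, whose left and right eigenvectors are near $(1,0,0)$. Starting from $w^0=(1,0)$, the sequence $W_t$ is therefore unbounded.

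**(ii)** Let $d=1$, $x_i=1$, $\gamma=1$, $p_i=1/n$ and $a=6$, so that $\tau=3$. The conditions in (3) hold for $n\ge36$. Put $W_t=\mathbb Ew^t$, $Y_t=\frac1n\sum_i\mathbb E\alpha_i^t$ and $q=1-(1-1/n)^6$. Then

$$Y_{t+1}=Y_t-\frac q3\big(\mathbb E\tilde w^t+Y_t\big),\qquad W_{t+1}=\frac{W_t+3Y_t-\frac{nq}6\big(\mathbb E\tilde w^t+Y_t\big)}{1+3/n}.$$

As $n\to\infty$, we have $nq\to6$ and $\vartheta\to1$. The recursion for $(W_t,W_{t-1},Y_t)$ tends to
$$W_{t+1}=-W_t+W_{t-1}+2Y_t,\qquad Y_{t+1}=Y_t .$$

This limit has the simple eigenvalue $\mu=-(1+\sqrt5)/2$, with eigenvector $(\mu,1,0)$. Its other eigenvalues are $(\sqrt5-1)/2$ and $1$. For $w^0=1$, the initial state $(1,1,0)$ lies in the invariant plane $Y=0$ and is not an eigenvector, so it has a nonzero component along $(\mu,1,0)$. By continuity, for all large $n$ the dominant eigenvalue is below $-1$ and the initial state excites it. Hence $|W_t|\to\infty$. ∎
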